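# Covering Every Realization of the Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Value-at-Risk (VaR) is random, so the coverage of a confidence interval for it is an average over its realizations. We ask whether the fixed-design residual bootstrap covers each of them. In the GARCH(1,1) model, coverage given that the VaR is near a level $v$ is asymptotically nominal, uniformly over $v\le v_n$, if and only if $\log v_n=o(\sqrt n)$. At this threshold we find the exact limit, and beyond it the worst-case coverage tends to zero. The cause is the run-up to a high level, during which the innovations follow a tilted law. We then construct an interval that is asymptotically valid uniformly over all levels and always has relative length of order $n^{-1/2}$. Without conditioning, it is asymptotically equivalent to the usual bootstrap interval.

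## 1 Introduction

An ordinary confidence interval covers its parameter whatever the parameter's value. For the conditional VaR this property does not follow from the usual theory. The target is a function of the same returns that enter the estimator, so knowing that it is high says something about the estimation error. An interval may therefore be right on average and wrong on the days when risk is greatest.

Beutner, Heinemann and Smeekes (2024), henceforth BHS, prove the consistency of a fixed-design residual bootstrap for the two-step estimator of Francq and Zakoïan (2015). Their conditional interpretation rests on the sample-splitting argument of Beutner, Heinemann and Smeekes (2021). Its conclusions hold in probability, so they do not reach conditioning events of vanishing probability. The effect of conditioning on a terminal value was studied by Phillips (1979) for the Gaussian AR(1) model, and Kabaila (1999) argues that intervals should be judged conditionally. We know of no result on the coverage of a GARCH risk measure that is uniform in its realized value.

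A second line of work describes how processes reach high levels. A random walk conditioned on a large excursion follows an exponentially tilted law (Asmussen, 1982), and so does a stochastic recurrence (Collamore and Mentemeier, 2018). We borrow this idea, in a total variation form that also describes the data before the excursion.

This paper determines the range of levels over which the bootstrap intervals of BHS are conditionally valid, and gives their limiting coverage at the boundary of that range. It then provides an interval that needs no restriction on the level. This includes levels so high that the whole sample lies in the run-up and almost no observation has the true innovation law.

Section 2 introduces the model and conditional coverage. Section 3 derives the conditional law of the estimator. Section 4 treats the existing intervals and the new one. Section 5 evaluates the constants in an example, and Section 6 concludes. The theorems are proved in Appendix A from the lemmas of Appendix B.

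## 2 Model

Let $\epsilon_t=\sigma_t\eta_t$, where $h_t=\sigma_t^2$ is the stationary solution of
$$h_{t+1}=\omega_0+a_0\epsilon_t^2+\beta_0h_t=\omega_0+A_th_t,\qquad A_t=A(\eta_t),\quad A(x)=\beta_0+a_0x^2 .$$

**Assumption 1 (Parameter space).** The vector $\theta_0=(\omega_0,a_0,\beta_0)'$ is interior to a compact set $\Theta\subset(0,\infty)^2\times(0,1)$.

**Assumption 2 (Innovations).** The $\eta_t$ are iid with cdf $F$ and a bounded, continuous, positive density $f$. Further, $E\eta_t^2=1$, $\kappa=E\eta_t^4<\infty$ and $\xi=F^{-1}(\alpha)<0$.

**Assumption 3 (Tail index).** There are $\lambda_0,\delta>0$ with $EA_t^{\lambda_0}=1$ and $E|\eta_t|^{2+2\lambda_0+\delta}<\infty$.

Assumption 3 implies $E\log A_t<0$, so the stationary solution exists. Define the *tilted law* and two of its moments by
$$Q(dx)=A(x)^{\lambda_0}F(dx),\qquad \mu=E_Q\log A,\qquad m_Q=E_Q\eta^2 .$$
We also write $Q$ for its cdf. Strict convexity of $s\mapsto EA^s$ gives $\mu>0$. Since $A$ increases with $x^2$, we have $m_Q>1$.

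**Assumption 4 (Loss tail).** $Q(\xi)\ge\alpha$.

This holds if $F$ is symmetric or if $A(\xi)\ge1$. It is used only to sign the bias. Assumptions 1–4 are in force throughout.

The conditional VaR is $V_n=-\xi\sigma_{n+1}$. Its law is continuous with support $[v_0,\infty)$, where $v_0=|\xi|\{\omega_0/(1-\beta_0)\}^{1/2}$. Fix $\rho\in(1,\infty]$, and for a *level* $v\ge v_0$ put
$$P_v=P(\,\cdot\mid v<V_n\le\rho v),\qquad \ell(v)=\frac2\mu\log\frac v{v_0}.$$
Taking $\rho$ close to one fixes the VaR to any given relative precision, and $\rho=\infty$ conditions on an exceedance. The quantity $\ell(v)$ turns out to be the duration of the run-up to $v$.

## 3 Estimation

Let $h_t(\theta)=\omega/(1-\beta)+a\sum_{j\ge1}\beta^{j-1}\epsilon_{t-j}^2$. Let $\tilde h_t(\theta)=\tilde\sigma_t^2(\theta)$ be the same expression with presample returns set to zero. The estimator $\hat\theta$ minimizes $\sum_t\{\epsilon_t^2/\tilde h_t(\theta)+\log\tilde h_t(\theta)\}$ over $\Theta$. The residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta)$ have empirical cdf $\hat F$, and
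$$\hat\xi=\hat F^{-1}(\alpha),\qquad \hat V=-\hat\xi\,\tilde\sigma_{n+1}(\hat\theta).$$

Put $D_t=\frac12\partial\log h_t(\theta_0)/\partial\theta$, $\Omega=ED_t$, $J=ED_tD_t'$ and $g=|\xi|f(\xi)$. For an iid sequence $\zeta_l^\circ$ with law $Q$, let
$$D^\circ=\Big(0,\ \frac1{2a_0},\ \frac Y{2\beta_0}\Big)',\qquad Y=\sum_{i\ge1}\prod_{l=1}^i\frac{\beta_0}{A(\zeta_l^\circ)},\qquad\Omega^\circ=ED^\circ .$$
Finally, define
$$s^2(d)=\frac{\alpha(1-\alpha)}{g^2}+\frac{\kappa-1}4(d-\Omega)'J^{-1}(d-\Omega),$$
$$b(d)=\frac{Q(\xi)-\alpha}g+\frac{m_Q-1}2(d-\Omega)'J^{-1}(\Omega^\circ-\Omega).$$

**Theorem 1 (Conditional distribution).** *Let $v_n\to\infty$ and $\ell(v_n)/\sqrt n\to c<\infty$. Under $P_{v_n}$,*
$$\sqrt n\,(\hat V/V_n-1)\xrightarrow{d}c\,b(D^\circ)+s(D^\circ)Z,$$
*where $Z$ is standard normal and independent of $D^\circ$. Moreover, $Eb(D^\circ)>0$, and $b(D^\circ)\ne0$ almost surely.*

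A high VaR is thus overestimated on average. The first term of $b$ comes from the excess of large losses in the run-up. The second arises because the likelihood attributes the run-up to the volatility dynamics.

## 4 Bootstrap

### 4.1 Conditional Coverage of the Fixed-design Intervals

**Algorithm 1 (Fixed-design residual bootstrap, BHS).**

1. Draw $\eta_t^*$ iid from $\hat F$ and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta)\eta_t^*$.
2. Let $\hat\theta^*$ minimize $\sum_t\{\epsilon_t^{*2}/\tilde h_t(\theta)+\log\tilde h_t(\theta)\}$, with $\tilde h_t$ computed from the original returns.
3. Let $\hat\xi^*$ be the empirical $\alpha$-quantile of $\epsilon_t^*/\tilde\sigma_t(\hat\theta^*)$, and set $\hat V^*=-\hat\xi^*\tilde\sigma_{n+1}(\hat\theta^*)$.

The reversed-tails (RT) interval runs from the $\gamma/2$ to the $1-\gamma/2$ quantile of the bootstrap law of $\hat V^*$. The equal-tailed percentile (EP) interval is its reflection about $\hat V$. The symmetric (SY) interval is centered at $\hat V$, with half-length the $1-\gamma$ quantile of $|\hat V^*-\hat V|$.

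With $z_\gamma=\Phi^{-1}(1-\gamma/2)$, set
$$\Psi(c)=P\big(|Z+c\,b(D^\circ)/s(D^\circ)|\le z_\gamma\big),\qquad\Psi(\infty)=0 .$$
By Theorem 1, $\Psi$ decreases continuously and strictly from $1-\gamma$ to $0$.

**Theorem 2 (Coverage threshold).** *Let $I$ be the EP, RT or SY interval, and let $\ell(v_n)/\sqrt n\to c\in[0,\infty]$.*

*(i) If $c<\infty$, then $P_{v_n}(V_n\in I)\to\Psi(c)$.*

*(ii) In all cases, $\inf_{v_0\le v\le v_n}P_v(V_n\in I)\to\Psi(c)$.*

*Consequently, for any $v_n\ge v_0$, conditional coverage tends to $1-\gamma$ uniformly on $[v_0,v_n]$ if and only if $\log v_n=o(\sqrt n)$.*

At the threshold the bootstrap still estimates the spread $s$ correctly. It misses the shift $c\,b$, because resampling scatters the residuals of the run-up over the whole sample.

### 4.2 A Confidence Interval for Every Level

The remedy is to estimate from the data before the run-up when enough of them are available, and otherwise to undo the tilt. Fix a variance $w>0$ regarded as normal. Call day $t$ *calm* if
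$$0.06\sum_{j=0}^{t-1}0.94^j\epsilon_{t-j}^2\le w .$$
Let $\hat N$ be the last calm day up to $n$, with $\hat N=0$ if there is none. Fix also an integer $M\ge2$ and a compact interval $\mathcal B\subset(0,1)$ with $\beta_0$ in its interior.

**Algorithm 2 (Uniform interval).**

1. Let $I^{(1)}$ be the RT interval with estimation and resampling restricted to $t\le\hat N$. The function $\tilde\sigma_{n+1}(\cdot)$ still uses all $n$ returns.

2. Put $x_t(\beta)=\sum_{1\le j\le\sqrt n}\beta^{j-1}\epsilon_{t-j}^2$ and $e_t(\beta)=\epsilon_t/\sqrt{x_t(\beta)}$. Take the last $M$ blocks of $m=\lfloor n/(4M)\rfloor$ days. On each block:
   - let $\check\beta\in\mathcal B$ minimize the sample variance of $\log e_t^2(\beta)$, and write $\check e_t=e_t(\check\beta)$;
   - let $\check\lambda>0$ solve $m^{-1}\sum_t(\check\beta+\check e_t^2)^{-\lambda}=1$;
   - let $\check q=\inf\{q:m^{-1}\sum_t(\check\beta+\check e_t^2)^{-\check\lambda}1\{\check e_t\le q\}\ge\alpha\}$;
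   - compute $L=\log|\check q|+\frac12\log x_{n+1}(\check\beta)$.

   Form the $1-\gamma$ Student interval from the $M$ values of $L$, and let $I^{(2)}$ be its image under the exponential function.

3. Report $I_n=I^{(1)}$ if $\hat N>0.6n$ and $I_n=I^{(2)}$ if $\hat N<0.4n$. Otherwise report the smallest interval containing both. An undefined interval is read as $(0,\infty)$.

The weights in Step 2 estimate $dF/dQ$. The step uses three ideas from earlier work: the estimability of GARCH parameters along explosive paths (Jensen and Rahbek, 2004; Francq and Zakoïan, 2012), log-squared residuals (Peng and Yao, 2003), and Student intervals from blocks (Ibragimov and Müller, 2010).

**Theorem 3 (Validity at every level).**

*(i) $\liminf_n\inf_{v\ge v_0}P_v(V_n\in I_n)\ge1-\gamma$. Along any $v_n$ for which $\ell(v_n)/n$ has no limit point in $[0.4,0.6]$, the coverage tends to $1-\gamma$.*

*(ii) The length of $I_n$ divided by $V_n$ is $O_p(n^{-1/2})$ under $P_v$, uniformly in $v\ge v_0$.*

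*(iii) Under $P$, the endpoints of $I_n$ and of the full-sample RT interval differ by $o_p(n^{-1/2})$.*

**Remark 1.** The interval $I^{(2)}$ relies on stationarity, since it reads a persistently explosive sample as a rare episode of a stationary process. If the innovations really had law $Q$, it would target the wrong quantile.

## 5 Numerical Illustration

Both GARCH designs in the simulations of BHS satisfy our assumptions, with Gaussian or $t_6$ innovations. In the $t_6$ case $EA_t<1<EA_t^2$, so $1<\lambda_0<2$.

The threshold level is of order $\exp(c\mu\sqrt n/2)$, and $\mu$ can be small. Take Gaussian innovations, $a_0=0.1$, $\beta_0=0.9$ and $\alpha=0.05$. Then $\lambda_0=1$, $m_Q=1.2$, $Q(\xi)-\alpha=0.1g$ and $\mu\approx0.009$. Hence
$$Eb(D^\circ)=0.1\{1+(\Omega^\circ-\Omega)'J^{-1}(\Omega^\circ-\Omega)\}.$$
Each doubling of the VaR adds about 154 days to the run-up. For $n=1{,}000$ this adds about 4.9 to $c$, and more than 0.48 to the mean shift. For comparison, the quantile step alone has standard deviation $\sqrt{\alpha(1-\alpha)}/g\approx1.28$. These figures evaluate the limit formulas and are not simulated coverage rates.

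## 6 Concluding Remarks

The fixed-design bootstrap has a conditional interpretation without sample splitting exactly when the run-up to the current level is short relative to $\sqrt n$. Algorithm 2 removes this restriction at no first-order cost in ordinary times. Our results concern GARCH(1,1) with fixed parameters. Higher orders, where the tilted law is Markovian, and uniformity in the parameters remain open.

## A Proofs of Main Results

We write "w.h.p." for "with probability tending to one". Passing to subsequences, we may assume that $v_n$ either converges or tends to infinity. In the second case we work under the law of Lemma 1, and use its notation.

**Proof of Theorem 1.** Take $N=N_0$ and $n'=n$. Lemma 3 shows that Condition C holds with the given $c$, so Lemma 5 applies. We have $D_{n+1}=D_0^\circ+o_p(1)$, where $D_0^\circ$ has the law of $D^\circ$ and is independent of $(\eta_t^\circ)$. This gives the limit law.

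The first coordinate of $\Omega^\circ$ is zero and that of $\Omega$ is positive. Together with $m_Q>1$ and Assumption 4, this gives
$$Eb(D^\circ)=\frac{Q(\xi)-\alpha}g+\frac{m_Q-1}2(\Omega^\circ-\Omega)'J^{-1}(\Omega^\circ-\Omega)>0 .$$
The variable $b(D^\circ)$ is affine in $Y$. Also $Y=\beta_0(1+Y')/A(\zeta_1^\circ)$ with $Y'$ independent of $\zeta_1^\circ$, so $Y$ has no atoms. Hence $b(D^\circ)$ is either a positive constant or atomless. ∎

**Proof of Theorem 2.** Under Condition C, Lemma 7 shows that all three intervals have endpoints
$$\hat V\pm V_n\{z_\gamma s(D_{n+1})+o_p(1)\}/\sqrt N.\tag{A.1}$$
If $v_n\to\infty$, part (i) follows from this and the proof of Theorem 1.

If $v_n$ converges, work first under $P$ with $N=n-\lceil\log n\rceil$ and $n'=n$. Condition C holds with $c=0$. The stationary pair $(V_n,D_{n+1})$ is within $o_p(1)$ of a function of the innovations after $N$. It is therefore asymptotically independent of $(Z_1,Z_2)$ in Lemma 5. The law of $V_n$ is continuous, and the conditioning event has probability bounded away from zero. So the coverage under $P_{v_n}$ tends to $1-\gamma$.

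For (ii) with $c<\infty$, every sequence in $[v_0,v_n]$ has a subsequence to which (i) applies with a constant at most $c$. Since $\Psi$ is decreasing, the infimum tends to $\Psi(c)$. For $c=\infty$, its upper limit is at most $\Psi(c_1)$ for every finite $c_1$. ∎

**Proof of Theorem 3.** The stationary version of the average defining calm days dominates that average. It is at most $w$ with positive probability, because a long run of small innovations has positive probability. By ergodicity, $\lceil\log n\rceil$ consecutive stationary days contain a calm day w.h.p.

Under $P$ we may thus take $N=n-\lceil\log n\rceil$ and $n'=\hat N$. Lemma 5 and (A.1) then give the same expansion as for $n'=n$. This proves (iii), and also (i) and (ii) along convergent $v_n$.

Now let $v_n\to\infty$ and $\ell/n\to c'\in[0,\infty]$.

*Step 1: location of $\hat N$.* Let $j_0=\min\{j\ge0:S_j>y-4\log n\}$. For $1\le j<j_0$, (B.1) gives $h_{n+1-j}\ge\omega_0n^4$. Also $\min_{j\le n}\zeta_j^{\circ2}\ge n^{-3}$ w.h.p. Hence w.h.p. no day $n+1-j$ with $1\le j<j_0$ is calm.

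If $c'>0.6$, then $j_0/\ell\to1$ in probability, so $\hat N<0.4n$ w.h.p.

If $c'\le0.6$, put $N=N_0-\lceil\log n\rceil$. Then $N\le\hat N\le n+1-j_0$ w.h.p. The strong Markov property gives $\tau-j_0=O_p(\log n)$. Thus $\hat N/n\to1-c'$ in probability.

*Step 2: $I^{(1)}$ when $c'\le0.6$.* Take $n'=\hat N$. The set $R$ contains at most $\lceil\log n\rceil$ stationary days, $k$ transitional days, and the days with $j_0\le j\le\tau$.

The variables $\zeta_j^\circ$ with $j>j_0$ are again iid. They determine $G_j$ for $j\ge j_0$. If the day with index $j_0$ belongs to $R$, it is calm, so $n^{-3}\le\zeta_{j_0}^2\le C$ w.h.p.

By (B.2) and the bounds for transitional days, $\sum_RW_t=O_p(n^{o(1)})$. So Condition C holds with $c=0$. As in Theorem 2, $I^{(1)}$ has limiting coverage $1-\gamma$ and relative length $O_p(n^{-1/2})$.

*Step 3: conclusion.* Lemma 6 gives the same two properties for $I^{(2)}$ when $c'\ge0.4$. By Step 1, w.h.p. $I_n=I^{(1)}$ if $c'<0.4$, and $I_n=I^{(2)}$ if $c'>0.6$. In between, both intervals are short, and w.h.p. $I_n$ contains $I^{(1)}$ if $c'\le0.5$ and $I^{(2)}$ if $c'>0.5$. As the sequence $v_n$ was arbitrary, (i) and (ii) follow. ∎

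## B Auxiliary Results and Proofs

### B.1 Non-bootstrap Lemmas

Reverse time by setting $\zeta_j=\eta_{n+1-j}$ and $S_j=\sum_{l=1}^j\log A(\zeta_l)$. Then
$$h_{n+1-j}=\omega_0\sum_{i\ge j}e^{S_i-S_j},\qquad j\ge0.\tag{B.1}$$
By Kesten (1973) and Goldie (1991, Theorem 4.1), $P(h_t>x)\sim C_0x^{-\lambda_0}$ for some $C_0>0$. For large $v$ put
$$\ell=\ell(v),\quad x=v^2/\xi^2,\quad r=(\log\ell)^{1/4},\quad k=\lceil r^2\rceil,\quad y=\log x-r,$$
and let $\tau=\min\{j:S_j>y\}$ and $N_0=n-\tau-k$.

**Lemma 1.** *As $v\to\infty$, the law of the innovations under $P_v$ is within $o(1)$ in total variation of a law with the following structure.*

- *For $j\le\tau$, $\zeta_j=\zeta_j^\circ$, where $(\zeta_j^\circ)$ is iid $Q$.*
- *The next $k$ "transitional" variables satisfy $|\log\zeta_j^2|\le k$.*
- *For $t\le N_0$, $\eta_t=\eta_t^\circ$, where $(\eta_t^\circ)$ is iid $F$ and independent of all the preceding variables.*

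*Moreover, $\tau/\ell\to1$ in probability.*

*Proof.* Under $Q$ the walk has drift $\mu>0$, which gives the last claim. Its expected number of visits to a unit interval is bounded by a constant $C$. Hence
$$E_Q\sum_{j<\tau}e^{S_j-y}\le C\sum_{i\ge0}e^{-i},\qquad Q(S_\tau-y>K)\le C\sum_{i\ge0}Q(\log A>K+i).$$
So $d=\omega_0\sum_{j<\tau}e^{S_j-S_\tau}$ is $O_p(1)$, and $z=xe^{-S_\tau}=e^{r-O_p(1)}$.

Under $P$, on $\{\tau<\infty\}$ we have $h_{n+1}=e^{S_\tau}(d+h')$, where $h'$ is an independent copy of $h_{n+1}$. The conditioning event becomes $\mathcal E=\{z<d+h'\le\rho^2z\}$. On $\{\tau<\infty\}$, the density of the stopped sequence under $P_v$ with respect to its law under $Q$ is therefore
$$\Lambda=\frac{e^{-\lambda_0S_\tau}P(\mathcal E\mid d,z)}{P(x<h_{n+1}\le\rho^2x)}.$$
The tail estimate gives $\Lambda\to1$ in $Q$-probability. Since $E_Q\Lambda\le1$, it follows that $E_Q|\Lambda-1|\to0$.

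Given the stopped sequence, the remaining variables are iid $F$ conditioned on $\mathcal E$. W.h.p. this event has probability of order $z^{-\lambda_0}\ge e^{-\lambda_0r}$. Define $\mathcal E'$ by truncating the series for $h'$ after $k$ innovations, and requiring these to satisfy $|\log\zeta_j^2|\le k$.

For $0<s<\min(1,\lambda_0)$, the truncation error exceeds one with probability at most $C(EA^s)^k$. The added requirement fails with probability at most $Cke^{-k/2}$. The probability that $d+h'$ is within one of a finite endpoint is $o(z^{-\lambda_0})$. Thus $P(\mathcal E\triangle\mathcal E'\mid d,z)=o(z^{-\lambda_0})$, and we may condition on $\mathcal E'$ instead. That event involves only $k$ variables. ∎

For $\nu>1$ define
$$\pi_{t,i}=\prod_{l=1}^i\frac{\beta_0}{A_{t-l}},\qquad B_t=\sum_{i\ge0}\nu^i\pi_{t,i},\qquad G_j=\sum_{i\ge0}\nu^{2i}\prod_{l=1}^i\frac{\beta_0}{A(\zeta_{j+l}^\circ)},$$
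$$W_t=B_t^{48}(1+\eta_t^2+|\log\eta_t^2|).$$
Every $L^p$ norm of $\beta_0/A$ with $p<\infty$ is below one, under both $F$ and $Q$. We take $\nu$ so close to one that $G_j$ and the stationary versions of $B_t$ have all the finitely many moments used below.

For a neighborhood $\mathcal V$ of $\theta_0$, let $U_t$ be the supremum over $\theta\in\mathcal V$ of $h_t/\tilde h_t(\theta)$, its reciprocal, and the norms of the first three derivatives of $\log\tilde h_t(\theta)$. Write $\tilde D_t(\theta)=\frac12\partial\log\tilde h_t(\theta)/\partial\theta$.

**Lemma 2.** *There are $\mathcal V$, $\bar\beta<1$ and a finite variable $C_1$, depending only on presample returns, such that along any path*
$$\|D_t\|\le CB_t,\qquad U_t\le C_1B_t^6,$$
$$\sup_\Theta|\log\tilde h_t(\theta)-\log h_t(\theta)|\le C_1\bar\beta^t,\qquad\|\tilde D_t(\theta_0)-D_t\|\le C_1\bar\beta^tB_t .$$

*Proof.* The weights $p_0=\omega_0/\{(1-\beta_0)h_t\}$ and $p_j=a_0\beta_0^{j-1}\epsilon_{t-j}^2/h_t$ sum to one. They satisfy $p_j\le\beta_0^{j-1}h_{t-j+1}/h_t\le\pi_{t,j-1}$ for $j\ge1$.

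Choose $\mathcal V$ so that $\nu^{-1/2}\le\beta/\beta_0\le\nu^{1/2}$ on it. Then $h_t(\theta)/h_t$ and its first three derivatives are at most $C\sum_j(1+j)^3\nu^{j/2}p_j\le CB_t$. By Jensen's inequality, $h_t/h_t(\theta)\le C/\sum_j\nu^{-j}p_j\le CB_t$.

Finally, $h_t(\theta)-\tilde h_t(\theta)=a\beta^{t-1}\sum_{i\ge0}\beta^i\epsilon_{-i}^2$, and $\tilde h_t$ is bounded below. The derivatives of $\tilde h_t$ are dominated by those of $h_t$. The four bounds follow. ∎

Let $D_j^\circ$ be defined like $D^\circ$ from $\zeta_{j+1}^\circ,\zeta_{j+2}^\circ,\dots$

**Lemma 3.** *Under the law of Lemma 1, $B_{n+1}=O_p(1)$ and $D_{n+1}=D_0^\circ+o_p(1)$. With $t$ ranging over $N_0<t\le n$, we have $\sum W_t=O_p(\ell)$, $\max W_t=o_p(\ell)$, and*
$$\frac1\ell\sum D_t(\eta_t^2-1)\xrightarrow{p}(m_Q-1)\Omega^\circ,\qquad\sup_x\Big|\frac1\ell\sum1\{\eta_t\le x\}-Q(x)\Big|\xrightarrow{p}0 .$$

*Proof.* We have $B_{t+1}\le1+\nu B_t$ and $B_{N_0+1}=O_p(1)$, while $e^{Ck}=\ell^{o(1)}$. So $B_{n+1-\tau}$ and the values of $W_t$ on transitional days are uniformly $O_p(\ell^{o(1)})$. Splitting the series for $B$ at index $\tau$ gives
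$$B_{n+1-j}\le G_j(1+\nu^{j-\tau}B_{n+1-\tau}),\qquad0\le j\le\tau.\tag{B.2}$$

The stationary variables $G_j^{48}(1+\zeta_j^{\circ2}+|\log\zeta_j^{\circ2}|)$ have a moment of order above one, by Assumption 3. For small $\varepsilon>0$, their maximum over $j\le2\ell$ is thus $O_p(\ell^{1-2\varepsilon})$. The transitional days and the days with $\tau-\ell^\varepsilon<j\le\tau$ therefore contribute $o_p(\ell)$ to every sum. For all other $j$, $B_{n+1-j}\le2G_j$ w.h.p. This proves the claims on $B$ and $W$. The last claim follows from the Glivenko–Cantelli theorem.

The coordinates of $2D_t$ are
$$\frac1{(1-\beta_0)h_t},\qquad\frac1{a_0}\Big(1-\frac{\omega_0}{(1-\beta_0)h_t}\Big),\qquad\frac1{\beta_0}\sum_{i\ge1}\pi_{t,i}\prod_{l=0}^{i-1}\Big(1-\frac{\omega_0}{h_{t-l}}\Big).$$
Fix $\delta'>0$. By (B.1) and the law of large numbers, $\min_{j\le(1-\delta'/2)\ell}h_{n+1-j}\to\infty$ in probability. Cutting the last series at a fixed index $i_0$ gives
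$$\|D_{n+1-j}-D_j^\circ\|\le\{o_p(1)+C\nu^{-i_0}\}G_j,$$
uniformly over $0\le j\le(1-\delta')\ell$.

Apply the ergodic theorem to $D_j^\circ(\zeta_j^{\circ2}-1)$, whose two factors are independent. The indices above $(1-\delta')\ell$ contribute $O_p(\delta'\ell)+o_p(\ell)$. Now let $i_0\to\infty$ and $\delta'\to0$. ∎

The next lemma is the standard bracketing argument. We write $E_{t-1}$ for conditional expectation given the past.

**Lemma 4.** *Let $\psi_t(u)$, $t\le m$, be uniformly bounded and adapted, with $u$ in a Euclidean ball around zero. Suppose that the oscillation $O_t$ of $\psi_t$ over any subset of diameter $\varepsilon$ satisfies $E_{t-1}O_t\le\{\varepsilon K_t+o_p(1)\}/\sqrt m$ uniformly in $t$, where $m^{-1}\sum K_t=O_p(1)$. Then*
$$\sup_u\Big|m^{-1/2}\sum_t(1-E_{t-1})\{\psi_t(u)-\psi_t(0)\}\Big|=o_p(1).$$

*Proof.* For fixed $u$, the martingale has conditional variance $O_p(m^{-1/2})$, so it is $o_p(1)$. The same holds with $O_t$ in place of the difference. Cover the ball by finitely many sets of diameter $\varepsilon$. On each, the sum varies by at most
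$$m^{-1/2}\sum(O_t+E_{t-1}O_t)\le2\varepsilon m^{-1}\sum K_t+o_p(1).$$
Let $\varepsilon\to0$. ∎

We now estimate from days $1,\dots,n'$, and still predict day $n+1$.

**Condition C.** We have $\eta_t=\eta_t^\circ$ for $t\le N$, where $(\eta_t^\circ)$ is iid $F$ and independent of $N$. The ratio $N/n$ tends in probability to a positive constant. The integer $n'\in[N,n]$ may depend on all the data. With $R=\{N+1,\dots,n'\}$,
$$B_{n+1}=O_p(1),\qquad\sum_RW_t=O_p(\sqrt n),\qquad\max_RW_t=o_p(\sqrt n),$$
$$N^{-1/2}\sum_RD_t(\eta_t^2-1)\xrightarrow{p}c(m_Q-1)\Omega^\circ,\qquad\sup_x\Big|N^{-1/2}\sum_R1\{\eta_t\le x\}-cQ(x)\Big|\xrightarrow{p}0 .$$

If $\sum_RW_t=o_p(\sqrt n)$, the requirements on $R$ hold with $c=0$.

Let $\mathbb G_N(x)=N^{-1/2}\sum_{t\le N}(1\{\eta_t\le x\}-F(x))$, and put
$$Z_1=N^{-1/2}\sum_{t\le N}D_t(\eta_t^2-1),\qquad Z_2=\mathbb G_N(\xi).$$
By the martingale central limit theorem, $(Z_1,Z_2)$ is asymptotically normal. The variances are $(\kappa-1)J$ and $\alpha(1-\alpha)$, and the covariance is a multiple of $\Omega$. The limit is independent of any sequence of variables that is independent of $(\eta_t^\circ)$.

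With $\iota=2(\omega_0,a_0,0)'$ we have $\iota'D_t=\iota'D^\circ=1$, and hence $J^{-1}\Omega=\iota$. If $\iota'd=1$, then $(d-\Omega)'J^{-1}\Omega=0$. Therefore $Z_2/g+\frac12(d-\Omega)'J^{-1}Z_1$ has limiting variance $s^2(d)$.

**Lemma 5.** *Under Condition C,*
$$\sqrt N(\hat V/V_n-1)=c\,b(D_{n+1})+Z_2/g+\tfrac12(D_{n+1}-\Omega)'J^{-1}Z_1+o_p(1).$$

*Proof.* Lemma 2 and Condition C give $n^{-1}\sum_{t\le n'}U_t^8(1+\eta_t^2)=O_p(1)$. In particular, $\max_{t\le n'}U_t=O_p(n^{1/8})$.

*Step 1: consistency.* We argue in a form that also serves the bootstrap. Put $r_t=\tilde h_t(\theta')/\tilde h_t(\theta)$ and consider
$$\mathcal L(\theta)=\sum_{t\le n'}\{y_t(r_t-1)-\log r_t\},$$
which vanishes at $\theta=\theta'$. The estimator $\hat\theta$ minimizes $\mathcal L$ for $\theta'=\theta_0$ and $y_t=\epsilon_t^2/\tilde h_t(\theta_0)$. We use three properties, which hold here with $y_t^\circ=\eta_t^{\circ2}$:

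- (a) $\theta'\to\theta_0$ in probability;
- (b) $\sum_R(y_t+|\log y_t|)=o_p(n)$;
- (c) $\sum_{t\le N}|y_t-y_t^\circ|=o_p(n)$, where $y_t^\circ$ has mean one, is independent of the past returns, and is jointly stationary and ergodic with the stationary returns.

Each term with $t\in R$ is at least $1-y_t+\log y_t$. By (b), these terms total at least $-o_p(n)$ for every $\theta$.

For $t\le N$, bound $y_t(r_t-1)$ below by $y_t(r_t\wedge K-1)$ and use (c). By the uniform ergodic theorem, the average of the resulting terms converges uniformly on $\Theta^2$ to the continuous function $E[r\wedge K-1-\log r]$, where $r=h_t(\theta')/h_t(\theta)$.

At $\theta'=\theta_0$ and $\theta\ne\theta_0$, this increases with $K$ to a positive limit, by identifiability (Francq and Zakoïan, 2004). By compactness, for each neighborhood of $\theta_0$ a single $K$ makes it bounded away from zero outside that neighborhood. With (a), the minimizer is consistent.

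*Step 2: the first-step estimator.* The average Hessian of the Gaussian log-likelihood at $\theta_0$ tends to the nonsingular matrix $-2J$, since $R$ contributes $O_p(n^{-1/2})$. The third derivatives on $\mathcal V$ are bounded by $CU_t^4(1+\eta_t^2)$. Expanding the score gives
$$\hat u=\sqrt N(\hat\theta-\theta_0)=\tfrac12J^{-1}\{Z_1+c(m_Q-1)\Omega^\circ\}+o_p(1).$$

It follows that $|\log(\hat\eta_t/\eta_t)|\le o_p(1)+C_1\bar\beta^t$ uniformly in $t\le n'$. Also $\sum_R\eta_t^4\le\max_RW_t\sum_RW_t=o_p(n)$. Hence, in probability, $\hat F$ converges to $F$ together with its fourth moment. The average of $|\log\hat\eta_t^2|$ is $O_p(1)$. The averages of $\hat D_t=\tilde D_t(\hat\theta)$ and $\hat D_t\hat D_t'$ tend to $\Omega$ and $J$.

*Step 3: the quantile.* We use the following result for stationary samples. It is Steps 3 and 4 in the proof of Lemma 3 of BHS, which follows Berkes and Horváth (2003). Its moment conditions hold by Lemma 2. For a small compact neighborhood $\mathcal X$ of $\xi$, uniformly in $x\in\mathcal X$ and bounded $u$,
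$$N^{-1/2}\sum_{t\le N}\big(1\{\epsilon_t/\tilde\sigma_t(\theta_0+u/\sqrt N)\le x\}-1\{\eta_t\le x\}\big)=xf(x)\Omega'u+o_p(1).$$
Adding the days in $R$, and using the continuity of $Q$, we obtain uniformly on $\mathcal X$
$$\sqrt N\{\hat F(x)-F(x)\}=\mathbb G_N(x)+xf(x)\Omega'\hat u+c\{Q(x)-F(x)\}+o_p(1).$$
By the asymptotic equicontinuity of $\mathbb G_N$,
$$\sup_{|x-\xi|\le n^{-1/4}}\sqrt n\,|\hat F(x)-\hat F(\xi)-F(x)+F(\xi)|=o_p(1).\tag{B.3}$$
Inversion gives
$$\sqrt N\log(\hat\xi/\xi)=\frac{Z_2+c(Q(\xi)-\alpha)}g-\Omega'\hat u+o_p(1).$$
Add $\sqrt N\log\{\tilde\sigma_{n+1}(\hat\theta)/\sigma_{n+1}\}=D_{n+1}'\hat u+o_p(1)$, and use $(D_{n+1}-\Omega)'J^{-1}\Omega=0$. ∎

**Lemma 6.** *If $\liminf\ell(v_n)/n\ge0.4$, then under $P_{v_n}$ the interval $I^{(2)}$ has limiting coverage $1-\gamma$ and relative length $O_p(n^{-1/2})$.*

*Proof.* *Step 1: a stationary problem.* By Lemma 1 and (B.1), w.h.p. the last $0.3n$ innovations are the $\zeta_j^\circ$, and $h_t\ge e^{c_1n}$ on these days for some $c_1>0$. In this proof we extend them into the past by the sequence $\zeta^\circ$. Thus $e_t=\sqrt{a_0}\,\eta_t$ is iid and $A_t=\beta_0+e_t^2$. Put
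$$X_t(\beta)=\sum_{j\ge1}\frac{\beta^{j-1}e_{t-j}^2}{A_{t-1}\cdots A_{t-j}},\qquad\phi_t(\beta)=\log X_t(\beta),\qquad q_0=\sqrt{a_0}\,\xi .$$
Telescoping gives $X_t(\beta_0)=1$.

Let $\Gamma_t=\sup_{j\ge0}(A_{t-1}\cdots A_{t-j})^{-1}$. Since $E_QA^{-\lambda_0}=1$, Doob's inequality gives $Q(\Gamma_t>z)\le z^{-\lambda_0}$. On $\mathcal B$ we have $e_{t-1}^2/A_{t-1}\le X_t(\beta)\le C\Gamma_t$, so $\sup_{\mathcal B}|\phi_t|$ has all moments. The part of the series beyond lag $\sqrt n$ is at most $Ce^{-c_2\sqrt n}\Gamma_t$ for some $c_2>0$.

Consequently, w.h.p., uniformly in $\beta\in\mathcal B$ and $3n/4\le t\le n+1$,
$$x_t(\beta)=\frac{h_t}{a_0}X_t(\beta)\{1+O(n^{-2})\}.$$
This error changes the criterion for $\check\beta$ by $o_p(1/n)$ and the equation for $\check\lambda$ by $o_p(1/n)$. In the indicators it is absorbed by multiplying $q$ by $1\pm1/n$. We may therefore replace $e_t(\beta)$ by $e_t/\sqrt{X_t(\beta)}$.

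Near $\beta_0$, the argument of Lemma 2 bounds $X_t^{\pm1}$ and three derivatives of $\phi_t$ by $CB_t^6$.

*Step 2: $\check\beta$.* The criterion converges uniformly to $\operatorname{Var}(\log e_t^2)+\operatorname{Var}\phi_t(\beta)$. The recursion $X_{t+1}=(e_t^2+\beta X_t)/(e_t^2+\beta_0)$ shows that $X_t(\beta)$ is constant only for $\beta=\beta_0$. Differentiating the recursion shows that $\dot\phi_t=\phi_t'(\beta_0)$ is not constant. Thus $\check\beta$ is consistent, and a Taylor expansion gives
$$\sqrt m(\check\beta-\beta_0)=\frac1{\sqrt m}\sum_t\frac{(\dot\phi_t-E\dot\phi_t)(\log e_t^2-E\log e_t^2)}{\operatorname{Var}\dot\phi_t}+o_p(1).$$

*Step 3: $\check\lambda$.* The left side of its equation is strictly convex in $\lambda$ and equals one at zero. It converges locally uniformly to $E_FA^{\lambda_0-\lambda}$. This limit crosses one at $\lambda_0$, with slope $-E_F\log A>0$.

So w.h.p. the positive root exists and is unique, and it is consistent. By a Taylor expansion, $\sqrt m(\check\lambda-\lambda_0)$ is a linear combination of $m^{-1/2}\sum(A_t^{-\lambda_0}-1)$ and $\sqrt m(\check\beta-\beta_0)$, up to $o_p(1)$.

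*Step 4: $\check q$.* Apply Lemma 4, with parameters within $O(m^{-1/2})$ of $(\beta_0,\lambda_0,q_0)$, to the bounded functions
$$\psi_t=\{\beta+e_t^2/X_t(\beta)\}^{-\lambda}\,1\{e_t\le q\sqrt{X_t(\beta)}\}.$$
The weight and the threshold have Lipschitz constants bounded by a power of $B_t$. The density of $e_t$ at the threshold has such a bound too, because $f$ is bounded. So the lemma applies.

The conditional mean of $\psi_t$ is continuously differentiable, with gradient dominated by a power of $B_t$. At the true values it equals $E_Q[A^{-\lambda_0}1\{\eta\le\xi\}]=\alpha$, and its $q$-derivative is $f(\xi)/\sqrt{a_0}$. By the uniform ergodic theorem and monotonicity in $q$, there are constants $c_3,c_4$ with
$$-\frac{f(\xi)}{\sqrt{a_0}}\sqrt m(\check q-q_0)=\frac1{\sqrt m}\sum_t\big(A_t^{-\lambda_0}1\{e_t\le q_0\}-\alpha\big)+c_3\sqrt m(\check\beta-\beta_0)+c_4\sqrt m(\check\lambda-\lambda_0)+o_p(1).$$

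*Step 5: the Student interval.* Since $V_n=|q_0|\sqrt{h_{n+1}/a_0}$, on each block
$$L-\log V_n=(\check q-q_0)/q_0+\tfrac12\dot\phi_{n+1}(\check\beta-\beta_0)+o_p(m^{-1/2}).$$
The influence terms are stationary, square integrable martingale differences. So the $M$ normalized pairs $(\check q,\check\beta)$ are asymptotically iid normal. They are asymptotically independent of $\dot\phi_{n+1}$, which is within $o_p(1)$ of a function of the last $\lceil\log n\rceil$ innovations.

The influence term of $\check q$ jumps at $e_t=q_0$, while that of $\check\beta$ does not. The limiting variance of $\sqrt m(L-\log V_n)$ is therefore positive for every value of $\dot\phi_{n+1}$. The Student statistic thus converges to $t_{M-1}$, and both claims follow. ∎

### B.2 Bootstrap Lemma

**Lemma 7.** *Under Condition C,*
$$\sup_x\big|P^*\{\sqrt N(\hat V^*-\hat V)/V_n\le x\}-\Phi(x/s(D_{n+1}))\big|\xrightarrow{p}0 .$$

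*Proof.* Remainders refer to the joint law of the data and the bootstrap draws. Write $\eta_t^*=\hat F^{-1}(\upsilon_t)$, with $\upsilon_t$ iid uniform and independent of the data.

Step 1 of Lemma 5 applies with $\theta'=\hat\theta$, $y_t=\eta_t^{*2}$ and $y_t^\circ=F^{-1}(\upsilon_t)^2$. Properties (b) and (c) follow from the moment statements in its Step 2. Hence $\hat\theta^*$ is consistent.

W.h.p. $\hat\theta$ is interior. Homogeneity of $\tilde h_t$ in $(\omega,a)$ then gives $E^*\eta_t^{*2}=1$. The average bootstrap Hessian at $\hat\theta$ has conditional mean tending to $-2J$ and conditional variance $O_p(n^{-2}\sum U_t^4)=o_p(1)$. The third derivatives are bounded by $CU_t^5(1+\eta_t^{*2})$. Thus
$$u^*=\sqrt{n'}(\hat\theta^*-\hat\theta)=\tfrac12J^{-1}Z_1^*+o_p(1),\qquad Z_1^*=n'^{-1/2}\sum_t\hat D_t(\eta_t^{*2}-1).$$

Put $Z_2^*=n'^{-1/2}\sum_t(1\{\eta_t^*\le\hat\xi\}-\hat F(\hat\xi))$. The fourth moment of $\hat F$ converges and $\max\|\hat D_t\|=o_p(\sqrt n)$, so Lindeberg's condition holds in probability. Given the data, $(Z_1^*,Z_2^*)$ therefore has the same normal limit as $(Z_1,Z_2)$.

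The $t$-th bootstrap residual is at most $\hat\xi e^{z/\sqrt{n'}}$ exactly when $\eta_t^*\le\chi_t(z,u^*)$, where
$$\chi_t(z,u)=\hat\xi e^{z/\sqrt{n'}}\,\tilde\sigma_t(\hat\theta+u/\sqrt{n'})/\tilde\sigma_t(\hat\theta).$$
For bounded $(z,u)$, w.h.p. all these thresholds lie within $n^{-1/4}$ of $\xi$, and they have Lipschitz constants $CU_t/\sqrt n$. By (B.3), increments of $\hat F$ in this range equal those of $F$ up to a uniform $o_p(n^{-1/2})$. In particular, $\hat F(\hat\xi)=\alpha+o_p(n^{-1/2})$.

Lemma 4 applies with $K_t=CU_t$. Expanding $F(\chi_t)$ then gives, uniformly over bounded $(z,u)$,
$$n'^{-1/2}\sum_t\big(1\{\eta_t^*\le\chi_t(z,u)\}-\alpha\big)=Z_2^*-g(z+\Omega'u)+o_p(1).$$
By monotonicity in $z$, $\sqrt{n'}\log(\hat\xi^*/\hat\xi)=Z_2^*/g-\Omega'u^*+o_p(1)$. Hence
$$\sqrt{n'}\log(\hat V^*/\hat V)=Z_2^*/g+\tfrac12(D_{n+1}-\Omega)'J^{-1}Z_1^*+o_p(1).$$
The claim follows because $D_{n+1}$ is tight, $s$ is bounded away from zero, and $n'/N$ and $\hat V/V_n$ tend to one in probability. ∎
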